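\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[left=2cm,right=2cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,enumerate,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\U}{\mathbb U}
\newcommand{\M}{\mathcal M}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\allowdisplaybreaks

\title[Strict dissipativity of energy-preserving discretizations]{Strict dissipativity of energy-preserving discretizations of port-Hamiltonian systems: a classification and an order barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

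\begin{abstract}
Minimizing the energy supplied to a port-Hamiltonian (pH) system is a strictly dissipative problem, but a discretization may lose this property. We classify the energy-preserving one-step schemes that keep it, with a quadratic rate, for all linear pH systems. The classification covers every scheme that acts through rational functions of the drift matrix, and it allows any storage function and any displacement of the turnpike subspace. The property is kept if and only if certain polynomials of the scheme have a common zero off the imaginary axis. For unconstrained controls, the same condition characterizes the subspace turnpike property. It forces the scheme to displace steady states and limits its joint order in the state and the supplied energy to two, which is attained. In particular, every energy-preserving Runge--Kutta method fails on a fixed system at every step size. We then overcome the barrier by treating the dissipation matrix separately. This gives energy-preserving schemes of every even order for smooth nonlinear pH systems that, on compact sets and for small steps, are strictly dissipative with the original Hamiltonian and the original manifold.
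\end{abstract}
\maketitle

\section{Introduction}\label{se:intro}
The energy supplied to a port-Hamiltonian (pH) system~\cite{SchaJelt14} is either stored or dissipated. A state transition with minimal energy supply therefore minimizes the dissipation. This makes the optimal control problem (OCP) strictly dissipative w.r.t.\ the set on which no energy is lost, and on long horizons optimal states stay near this set most of the time. See~\cite{Schaller21} for linear, \cite{Faulwasser22} for descriptor and~\cite{Karsai24} for nonlinear systems. Strict dissipativity and this turnpike property underlie the analysis of economic predictive control~\cite{GrunMull16,FaulMull18}, so they should survive the discretization that an implementation requires.

Many integrators reproduce the energy balance, among them Gauss collocation~\cite{Kotyczka19}, discrete gradient~\cite{Celledoni17}, Petrov--Galerkin~\cite{GKT24} and splitting methods~\cite{Moench26}. Sarkar, Singh, Schaller and Worthmann~\cite{Sarkar25} found that this is not enough. For the implicit midpoint rule, strict dissipativity with the Hamiltonian as storage function can fail. They recovered it, for quadratic Hamiltonians and a single input, with the difference and differential representation (DDR) of~\cite{Moreschini19}, and they left other schemes to future work. The DDR has order one, and it displaces both the steady states and the turnpike manifold. This raises the question whether these defects are the price of strict dissipativity.

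In this work, we answer the question for all energy-preserving one-step schemes that act on linear systems through rational functions of the drift matrix. Such a scheme has the form
\[
a(hA)x_{k+1}=a(-hA)x_k+h\sum\nolimits_j b_j(hA)Bu_k^j
\]
with polynomials $a$ and $b_j$. We prove that it preserves strict dissipativity, with a quadratic rate and for all linear pH systems, exactly if the $b_j$ have a common zero off the imaginary axis (Theorem~\ref{th:main}). If they do not, then for one fixed system no step size, no storage function and no choice of manifold repairs the problem. The zero condition is incompatible with exact steady states and with order three in the state and the supplied energy (Theorem~\ref{th:barrier}). The barrier comes from treating the conservative and the dissipative part of the drift alike. Separating them, we obtain energy-preserving schemes of every even order for smooth nonlinear systems that, on compact sets and for small steps, keep the steady states, the manifold and the storage function (Theorem~\ref{th:high}).

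The barrier differs from the classical one for splitting methods with positive steps~\cite{Sheng89,Suzuki91}, as our class contains passive methods of every order. It is closer to the numerical observation in~\cite[Example 5]{Moench26} that two splitting methods of order four and six reproduce the supplied energy only to order two. Our main tool is an exact formula for the dissipated energy. For diagonal Pad\'e approximations without inputs, such energy laws are due to Sun, Wei and Wu~\cite{SunWeiWu22}. Spectral criteria for strict dissipativity of a given discrete-time problem with positive definite control weight are found in~\cite{GrunGugl18}.

The paper has the following structure. Section~\ref{se:prelims} introduces the schemes and the problem, and Section~\ref{se:energy} computes the dissipated energy. The classification is proved in Section~\ref{se:class} and the order barrier in Section~\ref{se:barrier}. Section~\ref{se:high} constructs the higher-order schemes. Examples and conclusions follow in Sections~\ref{se:examples} and~\ref{se:conclusion}.\medskip

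\noindent{\bf Notation:} We write $|\cdot|$ for the Euclidean norm and $^*$ for the conjugate transpose. For functions on the imaginary axis, $\langle F,G\rangle=\frac1{2\pi}\int_\R F(\ii\omega)^*G(\ii\omega)\dd\omega$ and $\|F\|_2^2=\langle F,F\rangle$. We abbreviate $zI-A$ by $z-A$. The space of $\R^n$-valued polynomials of degree at most $s$ is $\mathcal P_s$. The letter $K$ denotes positive constants that may change from line to line.

\section{Preliminaries and problem description}\label{se:prelims}
Consider the linear pH system
\begin{equation}\label{eq:ph}
\dot x=(J-R)Qx+Bu,\qquad y=B^\top Qx,
\end{equation}
with $n\times n$ matrices $J=-J^\top$, $R=R^\top\ge0$, $Q=Q^\top>0$ and $B\in\R^{n\times m}$. We set
\[
H(x)=\tfrac12x^\top Qx,\qquad A=(J-R)Q,\qquad C=R^{1/2}Q,\qquad \M=\ker C,
\]
so that
\begin{equation}\label{eq:lyap}
A^\top Q+QA=-2C^\top C .
\end{equation}
Every observable pair $(c^\top,A)$ with $A$ Hurwitz arises in this way with $C^\top C=cc^\top$: solve \eqref{eq:lyap} for $Q>0$ and put $R=Q^{-1}cc^\top Q^{-1}$ and $J=AQ^{-1}+R$.

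The control set $\U$ is either $\R^m$ or compact with the origin in its interior. By \eqref{eq:lyap}, $\frac{\mathrm d}{\mathrm dt}H(x)=u^\top y-|Cx|^2$. Hence the problem of minimizing $\int_0^Tu^\top y\dd t$ between given states is strictly dissipative w.r.t.\ $\M$, with a rate that is quadratic in $\dist(x,\M)$, see~\cite{Schaller21}.

A discretization may use several control values $u=(u^1,\dots,u^q)$ per step.

\begin{definition}\label{de:scheme}
A \emph{scheme} is given by real rational functions $r,\varphi_j,\psi_i,\theta_{ij}$, $1\le i,j\le q$, without poles in $\Re z\le0$ and with $r(0)=r'(0)=\sum_j\varphi_j(0)=1$. For a step size $h>0$ it defines the successor, the outputs and the supplied energy by
\begin{equation}\label{eq:scheme}
\begin{gathered}
x_+=r(hA)x+h\sum\nolimits_j\varphi_j(hA)Bu^j,\\
y^i=B^\top Q\Big(\psi_i(hA)x+h\sum\nolimits_j\theta_{ij}(hA)Bu^j\Big),\qquad \ell(x,u)=h\sum\nolimits_i(u^i)^\top y^i .
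\end{gathered}
\end{equation}
It is \emph{energy-preserving} if, for all systems \eqref{eq:ph} and all $h>0$, the dissipated energy
\[
D(x,u):=\ell(x,u)-H(x_+)+H(x)
\]
is nonnegative, and is zero whenever $R=0$.
\end{definition}

Runge--Kutta methods, with one control per step or per stage, take the form \eqref{eq:scheme} on linear systems. So do averaged vector field methods, Galerkin methods in time, and splittings of drift and input with such substeps. Quadrature weights are absorbed into the outputs. For example, $r=\frac{1+z/2}{1-z/2}$ gives the midpoint rule with $\varphi=\psi=2\theta=(1-z/2)^{-1}$ and the DDR with $\varphi=1$, $\psi=r$, $\theta=\frac12$. Energy preservation is also called energy consistency~\cite{GKT24,Moench26}. It excludes numerical dissipation, which would charge a cost for motions of a lossless system.

\begin{definition}\label{de:order}
Let the input be constant, $u^1=\dots=u^q=\bar u$. A scheme has \emph{order} $p$ if, for every system \eqref{eq:ph} and all $x,\bar u$, the values $x_+$ and $\ell$ differ by $O(h^{p+1})$ from the exact state at time $h$ and the exact supplied energy. It \emph{preserves steady states} if $Ax+B\bar u=0$ always implies $x_+=x$.
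\end{definition}

For given states $x_0,x_{\mathrm f}$, the discrete-time energy-optimal control problem is
\begin{equation}\label{eq:ocp}\tag{DT-OCP}
V_N=\min_{u_k\in\U^q}\ \sum\nolimits_{k=0}^{N-1}\ell(x_k,u_k)\quad\text{s.t.}\quad x_{k+1}=x_+(x_k,u_k),\quad x_N=x_{\mathrm f}.
\end{equation}
Its cost equals $H(x_{\mathrm f})-H(x_0)+\sum_kD(x_k,u_k)$. For an energy-preserving scheme, $D$ is a nonnegative quadratic form, so the minimum is attained whenever the problem is feasible.

\begin{definition}\label{de:diss}
Let $\M_h\subset\R^n$. We call \eqref{eq:ocp} \emph{strictly dissipative} w.r.t.\ $\M_h$ if there are $S:\R^n\to[0,\infty)$ and $\kappa>0$ such that
\begin{equation}\label{eq:diss}
S(x_+)-S(x)\le\ell(x,u)-\kappa\dist^2(x,\M_h)\qquad\text{for all }x\in\R^n,\ u\in\U^q .
\end{equation}
It has the \emph{sum turnpike property} w.r.t.\ $\M_h$ if the following holds whenever $x_0$ can be steered to the origin and $x_{\mathrm f}$ can be reached from it: the sum $\sum_{k<N}\dist^2(x_k,\M_h)$ is bounded over all $N$ and all optimal trajectories.
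\end{definition}

In~\cite{Sarkar25}, the dissipation inequality is required only along optimal solutions. If the storage function and the rate do not depend on $N,x_0,x_{\mathrm f}$, this makes no difference, as the choice $N=1$ shows. The quadratic rate is the one that holds in continuous time and that yields the sum turnpike property. For $\U=\R^m$ we will also rule out every other rate.

\begin{problem}
Determine the energy-preserving schemes for which \eqref{eq:ocp} is strictly dissipative, w.r.t.\ a possibly displaced subspace, for all linear pH systems. Determine how accurate they can be.
\end{problem}

\section{Dissipated energy of energy-preserving schemes}\label{se:energy}
In this section, we derive a normal form and a formula for $D$. We regard $\varphi$ as a row, $\psi$ as a column and $\theta$ as a matrix. Replacing $(A,B,C)$ by $(hA,hB,\sqrt h\,C)$, we may take $h=1$ whenever $h$ is fixed.

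\begin{lemma}\label{le:normal}
For an energy-preserving scheme,
\[
r(z)=\frac{a(-z)}{a(z)},\qquad\varphi_j(z)=\frac{b_j(z)}{a(z)},\qquad\theta(z)=\theta_0(z)-zP .
\]
Here $a$ is a real polynomial of degree $s\ge1$ with $a(0)=1$ and all zeros in $\Re z>0$, the $b_j$ are real polynomials of degree at most $s$, the functions $\psi,\theta_0$ are proper, and $P=P^\top\ge0$. Moreover, $|a(z)|<|a(-z)|$ for $\Re z>0$. On the imaginary axis, $r'\neq0$ and
\begin{equation}\label{eq:axis}
2\Re u^*(\psi x+\theta_0u)=|rx+\varphi u|^2-|x|^2\qquad\text{for all }x\in\C,\ u\in\C^q .
\end{equation}
\end{lemma}
\begin{proof}
Identify $\R^2$ with $\C$, let $Q=B=I$, and let $A$ be multiplication by $z$ with $\Re z\le0$, so that $R=-(\Re z)I$. Then
\[
2D=2\Re u^*(\psi(z)x+\theta(z)u)-|r(z)x+\varphi(z)u|^2+|x|^2 .
\]
This vanishes on the imaginary axis, so $|r|=1$ and $\psi=\varphi^*r$ there. As identities of rational functions, $r(z)r(-z)=1$ and $\varphi(z)=r(z)\psi(-z)^\top$. The first identity and $r(0)=r'(0)=1$ give the form of $r$. The second shows that $a\varphi$ has no poles in $\Re z>0$, so it is a polynomial.

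Taking $x=0$ gives $\theta+\theta^*\ge\varphi^*\varphi$ for $\Re z\le0$. Thus $\theta(-z)$ is positive real. It therefore has at most a simple pole at infinity, with symmetric nonnegative residue $P$, see~\cite[Section 2.7]{Anderson73}. It follows that $|\varphi|^2=O(|z|)$, so $\varphi$ and $\psi$ are proper. The term $-zP$ does not contribute to $D$ on the axis, which gives \eqref{eq:axis}.

Finally, $r(z)=\prod(\bar\lambda+z)/(\lambda-z)$ over the zeros $\lambda$ of $a$. Hence $|r|>1$ for $\Re z>0$, and $r'/r=\sum2\Re\lambda/|\lambda-z|^2>0$ on the axis.
\end{proof}

We call $b_1,\dots,b_q$ the \emph{input polynomials} of the scheme.

\begin{lemma}\label{le:energy}
For each step of an energy-preserving scheme, the polynomial
\begin{equation}\label{eq:pi}
\pi(z):=a(z)x_+-a(-z)x-h\sum\nolimits_jb_j(z)Bu^j
\end{equation}
factors as $\pi(z)=(z-hA)\xi(z)$ with $\xi\in\mathcal P_{s-1}$, and
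\begin{equation}\label{eq:D}
D(x,u)=h\,\|C\xi/a\|_2^2+h^3\sum\nolimits_{i,j}P_{ij}(CBu^i)^\top CBu^j .
\end{equation}
\end{lemma}
\begin{proof}
Let $h=1$, write $\pi(z)=\sum z^k\pi_k$ and put $\pi(A):=\sum A^k\pi_k$. Then $\xi(z):=(z-A)^{-1}(\pi(z)-\pi(A))$ is a polynomial in $z$ and $A$. The state equation in \eqref{eq:scheme} says that $\pi(A)=0$, which gives the factorization.

Both sides of \eqref{eq:D} are continuous in $R$. Replacing $R$ by $R+\varepsilon I$, we may thus assume that $A$ is Hurwitz. For $v\in\R^n$ let $\hat v(z)=C(z-A)^{-1}v$. By \eqref{eq:lyap}, on the imaginary axis,
\[
2\hat v^*\hat w=v^\top\big[Q(z-A)^{-1}-(z+A^\top)^{-1}Q\big]w .
\]
The bracket is $O(|z|^{-2})$, and its second term has no poles in $\Re z\le0$. Closing the contour to the left gives
\begin{equation}\label{eq:poisson}
v^\top Qg(A)w=2\langle\hat v,g\hat w\rangle
\end{equation}
for every $g$ that is holomorphic and bounded on $\Re z\le0$. In particular, $H(v)=\|\hat v\|_2^2$.

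By \eqref{eq:lyap}, the part $-zP$ of $\theta$ contributes the last term of \eqref{eq:D} to $\ell$. Let $\ell_0$ be the rest of $\ell$, and let $F=r\hat x+\sum_j\varphi_j\widehat{Bu^j}$. Equations \eqref{eq:poisson} and \eqref{eq:axis} give $\ell_0=\|F\|_2^2-\|\hat x\|_2^2$. Inserting the state equation for one factor of $x_+^\top Qx_+$ and using \eqref{eq:poisson} gives $\|\hat x_+\|_2^2=\langle\hat x_+,F\rangle$. Therefore
\begin{equation}\label{eq:Dres}
\ell_0-H(x_+)+H(x)=\|\hat x_+-F\|_2^2=\Big\|C(z-A)^{-1}\Big(x_+-r(z)x-\sum\nolimits_j\varphi_j(z)Bu^j\Big)\Big\|_2^2 ,
\end{equation}
and the function in the last norm is $C\xi/a$.
\end{proof}

\section{Dissipativity and turnpike via the input polynomials}\label{se:class}
We now state the classification. It follows from Propositions~\ref{pr:suff} and~\ref{pr:nec} below, each of which says more.

\begin{theorem}\label{th:main}
For an energy-preserving scheme, the following are equivalent.
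\begin{enumerate}[(i)]
\item The input polynomials have a common zero $z_0$ with $\Re z_0\ne0$.
\item For every system \eqref{eq:ph}, every $\U$ and all sufficiently small $h$, \eqref{eq:ocp} is strictly dissipative w.r.t.\ a subspace of dimension $\dim\M$.
\item For every system \eqref{eq:ph} with $\U=\R^m$ and all sufficiently small $h$, \eqref{eq:ocp} has the sum turnpike property w.r.t.\ a subspace of dimension $\dim\M$.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{pr:suff}
Assume (i), and let $\gamma$ be the real polynomial of least degree with $\gamma(0)=1$ and $\gamma(z_0)=0$. There is $\kappa>0$, depending only on the scheme, with the following property. For every system \eqref{eq:ph} and every $h$ such that $z_0$ is not an eigenvalue of $hA$, there is a quadratic form $S\ge0$ with
\begin{equation}\label{eq:suff}
S(x_+)-S(x)\le\ell(x,u)-\kappa h\,|C\gamma(hA)^{-1}x|^2\qquad\text{for all }x,u .
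\end{equation}
If $a(z_0)=0$, one can take $S=H$. In particular, (ii) and (iii) hold with the subspace $\gamma(hA)\M$.
\end{proposition}
\begin{proof}
Let $\eta=C(z_0-hA)^{-1}x$ and $\eta_+=C(z_0-hA)^{-1}x_+$. At $z=z_0$ the control drops out of \eqref{eq:pi}, so $C\xi(z_0)=a(z_0)\eta_+-a(-z_0)\eta$. On scalar polynomials $p$ of degree less than $s$, evaluation at $z_0$ is bounded in the norm $\|p/a\|_2$. Hence \eqref{eq:D} yields
\[
|a(z_0)\eta_+-a(-z_0)\eta|^2\le KD/h ,
\]
where $K$ depends only on the scheme.

Let $\Re z_0>0$. Then $|a(z_0)|<|a(-z_0)|$, and Young's inequality gives $|\eta|^2\le\vartheta|\eta_+|^2+K_1D/h$ with $0\le\vartheta<1$. Here $\vartheta=0$ if $a(z_0)=0$. Thus $S=H-h\vartheta|\eta|^2/K_1$ satisfies
\begin{equation}\label{eq:eta}
S(x_+)-S(x)\le\ell-h(1-\vartheta)|\eta|^2/K_1 .
\end{equation}
For $v=(z_0-hA)^{-1}x$ we have $h|\eta|^2=\Re v^*Qx-(\Re z_0)v^*Qv\le H(x)/(2\Re z_0)$. So $S\ge0$ once $K_1$ is at least $1/(2\Re z_0)$.

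If $\Re z_0<0$, we obtain $|\eta_+|^2\le\vartheta|\eta|^2+K_1D/h$ instead, and \eqref{eq:eta} holds with $S=H+h|\eta|^2/K_1$.

The partial fraction expansion of $1/\gamma$ gives $|C\gamma(hA)^{-1}x|\le K|\eta|$, which proves \eqref{eq:suff}. As $\ker C\gamma(hA)^{-1}=\gamma(hA)\M$, this implies (ii). Summing \eqref{eq:suff} along an optimal trajectory bounds $\kappa h\sum_k|C\gamma(hA)^{-1}x_k|^2$ by $V_N+S(x_0)$. For large $N$, one can steer to the origin, wait there at no cost and then steer to $x_{\mathrm f}$. So $V_N$ is bounded over the feasible horizons, and (iii) follows.
\end{proof}

For the converse, we call \eqref{eq:ph} a \emph{test system} if $n\ge2s$, $B$ is invertible, $C^\top C=cc^\top$ for a vector $c$, and $(c^\top,A)$ is observable. Then $A$ is Hurwitz by \eqref{eq:lyap}, and $\M$ is a hyperplane. An example is $Q=B=I$, $R=e_1e_1^\top$ and $J$ tridiagonal with ones above the diagonal. In the next two proofs we normalize $h=1$ and $B=I$.

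\begin{lemma}\label{le:key}
Assume that (i) fails, and consider a test system and any $h>0$. Let $\mu,\nu\in\C$ with $|\mu|\ne|\nu|$, and let $\lambda\in\C^n$. If $\lambda^\top(\nu x_+-\mu x)=0$ for all $(x,u)$ with $D(x,u)=0$, then $\lambda=0$.
\end{lemma}
\begin{proof}
Regard $x,x_+,u^1,\dots,u^q\in\C^n$ as independent variables. Define $\pi$ by \eqref{eq:pi} and $\xi(z)=\sum_{k<s}z^k\xi_k$ as in the proof of Lemma~\ref{le:energy}. By \eqref{eq:D}, the functional $\lambda^\top(\nu x_+-\mu x)$ vanishes whenever $\pi(A)$, all $c^\top\xi_k$ and all $c^\top u^j$ vanish. By observability, every row vector equals $c^\top f(A)$ for a polynomial $f$. So there are such an $f$ and scalars $\alpha_k,\beta_j$ with
\begin{equation}\label{eq:mult}
\lambda^\top(\nu x_+-\mu x)=c^\top f(A)\pi(A)+\sum\nolimits_{k<s}\alpha_kc^\top\xi_k+\sum\nolimits_j\beta_jc^\top u^j .
\end{equation}
For a polynomial $g$ of degree at most $s$, let $g^\sharp$ be the polynomial part of $g(z)\sum_{k<s}\alpha_kz^{-k-1}$. Then $\deg g^\sharp<s$, and $\sum_k\alpha_k\xi_k=g^\sharp(A)v$ if $\pi(z)=g(z)v$.

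Let $e(z)=\mu a(z)-\nu a(-z)$. As $|\mu|\ne|\nu|$, this polynomial has degree $s$ and no imaginary zeros. Since (i) fails, $e,b_1,\dots,b_q$ have no common zero.

In \eqref{eq:mult}, first take $(x,x_+,u)=(\nu v,\mu v,0)$, which gives $\pi=ev$. Then take $u^j=-v$ and all other variables zero, which gives $\pi=b_jv$. By observability, $c^\top g(A)=0$ only if the characteristic polynomial of $A$ divides $g$. Modulo this polynomial we therefore have
\begin{equation}\label{eq:cong}
fe+e^\sharp\equiv0,\qquad fb_j+b_j^\sharp-\beta_j\equiv0 .
\end{equation}
Eliminating $f$ gives $e^\sharp b_j\equiv e\,(b_j^\sharp-\beta_j)$. Both sides have degree at most $2s-1<n$, so they are equal. Thus $e$ divides every $e^\sharp b_j$, and hence $e^\sharp$. This forces $e^\sharp=0$. All $\alpha_k$ then vanish, because a first nonzero $\alpha_k$ would give $\deg e^\sharp=s-k-1$. It follows that $b_j^\sharp=0$ and $\beta_j=0$. Now \eqref{eq:cong} and B\'ezout's identity give $f\equiv0$. So the right-hand side of \eqref{eq:mult} vanishes identically, and $\lambda=0$.
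\end{proof}

\begin{proposition}\label{pr:nec}
Assume that (i) fails. For every test system and every $h>0$, the following holds.
\begin{enumerate}[(a)]
\item For every $\U$, \eqref{eq:ocp} is not strictly dissipative w.r.t.\ any closed $C^1$ submanifold of dimension less than $n$.
\item For $\U=\R^m$, inequality \eqref{eq:diss} fails for every closed set $\M_h\ne\R^n$ and every $S$, even if $\kappa\dist^2$ is replaced by $\alpha(\dist)$ with any function $\alpha$ that is nonnegative and vanishes only at zero.
\item For $\U=\R^m$, \eqref{eq:ocp} does not have the sum turnpike property w.r.t.\ any proper subspace.
\end{enumerate}
\end{proposition}
\begin{proof}
Controls are unconstrained unless stated otherwise.

\emph{Step 1: steps without dissipation.} Call a step \emph{free} if $D=0$. The free steps form a linear space. By Lemma~\ref{le:key} with $(\mu,\nu)=(1,0)$ and $(0,1)$, every state is the start of a free step and the end of a free step. Let $\mathcal R$ be the subspace of states that can be reached from the origin by free steps; $n$ steps suffice. Write $[x]$ for the class of $x$ in $\R^n/\mathcal R$, which we identify with $\mathcal R^\perp$. The rule $L[x]=[x_+]$ for free steps defines a linear map $L$. Applying Lemma~\ref{le:key} to its left eigenvectors shows that all eigenvalues of $L$ have modulus one. The linear map $(x,u)\mapsto[x_+]-L[x]$ vanishes on free steps, so
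\begin{equation}\label{eq:quot}
\big|[x_+]-L[x]\big|^2\le KD(x,u).
\end{equation}
In reversed time, we obtain the subspace $\mathcal R'$ of states that can be steered to the origin by free steps, and a map $L'$ on $\R^n/\mathcal R'$ with eigenvalues of modulus one. A power of $L'$ annihilates the class of any $v\in\mathcal R$. Since $L'$ is invertible, $\mathcal R\subset\mathcal R'$.

\emph{Step 2: transitions with vanishing dissipation.} The greatest common divisor of the $b_j$ has only imaginary zeros, and $A$ is Hurwitz. By B\'ezout's identity, $[b_1(A),\dots,b_q(A)]$ is onto, so any two states can be joined in one step. Adding a step from the origin to a free step, we can thus realize $[x_+]=L[x]+\varepsilon$ from any $x$ with $D\le K|\varepsilon|^2$.

We now argue as for null controllability with vanishing energy~\cite{Priola03}. The least value of $\sum|\varepsilon_k|^2$ needed to pass from $0$ to $[v]$ in $N$ steps is $[v]^\top W_N^{-1}[v]$, where $W_N=\sum_{k<N}L^k(L^k)^\top$. By the location of the eigenvalues, $w^\top W_Nw$ increases to infinity for each $w\ne0$. By compactness of the unit sphere, $W_N^{-1}\to0$. The remaining error at time $N$ lies in $\mathcal R$ and is removed by adding free steps. Hence the least total dissipation from $0$ to any $v$ in $N$ steps tends to zero as $N\to\infty$. The same argument with $L'$ treats transitions from $v$ to $0$.

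\emph{Step 3: proof of (a) and (b).} By Step 2, for all $v$ and $\delta>0$ there is a loop from $0$ through $v$ to $0$ with $\sum\ell=\sum D<\delta$. Summing a dissipation inequality along it gives $\alpha(\dist(v,\M_h))<\delta$. Thus every $v$ lies in $\M_h$, which proves (b).

For (a), choose $v$ with $\dist(tv,\M_h)\ge t$ for small $t>0$. Any $v$ will do if $0\notin\M_h$; otherwise take a normal vector of length two at the origin. Take a loop through $v$ with $\delta=\kappa$ and multiply it by $t$. For small $t$ its controls are admissible, and \eqref{eq:diss} gives the contradiction $\kappa t^2<\kappa t^2$.

\emph{Step 4: proof of (c).} Let $\lambda\neq0$ be orthogonal to the subspace. If $\lambda$ is not orthogonal to $\mathcal R$, Step 1 provides a loop of free steps from the origin on which $\lambda^\top x_k$ does not vanish identically. Its repetitions are optimal for $x_0=x_{\mathrm f}=0$, and $\sum|\lambda^\top x_k|^2$ is unbounded along them.

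Otherwise, take $x_0=\lambda$ and $x_{\mathrm f}=0$. By Step 2 and \eqref{eq:quot}, optimal trajectories satisfy $\lambda^\top x_k\to\lambda^\top L^k[\lambda]$ for each $k$ as $N\to\infty$. The limit is a nonzero exponential polynomial in $k$ whose bases have modulus one, so it is not square summable. By Fatou's lemma, $\sum_{k<N}|\lambda^\top x_k|^2\to\infty$.
\end{proof}

This completes the proof of Theorem~\ref{th:main}. Test systems have several inputs. If the subspace is prescribed by the scheme, as it is for the DDR, then single-input systems already force condition~(i).

\begin{proposition}\label{pr:single}
Consider an energy-preserving scheme, a step size $h>0$ and a real rational function $f\ne0$ without poles in $\Re z\le0$. Suppose that \eqref{eq:ocp} is strictly dissipative w.r.t.\ $\ker Cf(hA)$ for every system \eqref{eq:ph} with $m=1$. Then all $fb_j$ are polynomials and $f(\infty)=0$. In particular, (i) holds, and the undisplaced choice $f=1$ is impossible for every such scheme.
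\end{proposition}
\begin{proof}
Let $h=1$. Every real rational $G=O(|z|^{-2})$ with denominator a power of $z+1$ has an observable realization $G=c^\top(z-A)^{-1}B$ in which $-1$ is the only eigenvalue of $A$. It comes from a pH system with $CB=0$.

Fix $j$ with $b_j\ne0$, and let $u^j=1$ and $u^i=0$ otherwise. Let $\zeta\ne\zeta_0:=(-1)^s$ be a root of unity. By Lemma~\ref{le:normal}, $e_\zeta(z)=\zeta a(z)-a(-z)$ has $s$ simple imaginary zeros $w_1,\dots,w_s$. The state $x=e_\zeta(A)^{-1}b_j(A)B$ satisfies $x_+=\zeta x$. Small multiples of the real and imaginary parts of $\zeta^k(x,u)$ are admissible periodic trajectories. Summing \eqref{eq:diss} over a period and using \eqref{eq:D}, we get
\begin{equation}\label{eq:freq}
|c^\top f(A)x|\le K\|c^\top\xi/a\|_2
\end{equation}
with $K$ independent of $\zeta$. By \eqref{eq:pi}, $c^\top\xi$ is the polynomial of degree less than $s$ with the values $-(Gb_j)(w_l)$ at the $w_l$. By Cauchy's formula, $c^\top f(A)x$ is the residue of $fb_jG/e_\zeta$ at $-1$.

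First take $\zeta=-\zeta_0$ and $G=e_\zeta p/(z+1)^M$, where $p$ is a real polynomial of degree at most that of the denominator of $f$, and $M$ is large. Then $c^\top\xi=0$. By \eqref{eq:freq} and the residue theorem, the residues of $fb_jp/(z+1)^M$ at the poles of $fb_j$ sum to zero. By linearity, this also holds for complex $p$. If $fb_j$ had a pole, we could choose $p$ so that exactly one simple pole remains, a contradiction. So $fb_j$ is a polynomial.

Next, the zeros of $a$ have nonzero sum, so $e_{\zeta_0}$ has degree $s-1$. Its zeros are simple. Put $d=\deg(fb_j)+2$, $M=d+s$ and $G=e_{\zeta_0}^M/(z+1)^{M(s-1)+d}$, and let $\zeta\to\zeta_0$. One zero $w=w_s$ of $e_\zeta=e_{\zeta_0}+(\zeta-\zeta_0)a$ tends to infinity like $|\zeta-\zeta_0|^{-1}$, and $|e_\zeta'(w)|\le K|w|^{s-2}$. The other zeros are within $O(|w|^{-1})$ of those of $e_{\zeta_0}$. At these zeros, $G=O(|w|^{-M})$ and $e_\zeta'$ stays away from zero. On the other hand, $\sigma:=|(Gb_j)(w)|\ge|w|^{-d}/K$. Lagrange interpolation and the residue theorem therefore give
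\[
\|c^\top\xi/a\|_2\le K\sigma|w|^{1-s},\qquad|c^\top f(A)x|\ge\sigma|f(w)||w|^{2-s}/K-K\sigma|w|^{1-s}.
\]
By \eqref{eq:freq}, $f(w)=O(|w|^{-1})$, so $f(\infty)=0$. As $f\ne0$, it has a pole. This pole lies in $\Re z>0$ and is a zero of every $b_j$.
\end{proof}

\section{The order barrier}\label{se:barrier}
In this section, we show that condition (i) limits the accuracy. The reason is that an energy-preserving scheme of order three reproduces steady states exactly. We write $\phi=\sum_j\varphi_j$.

\begin{theorem}\label{th:barrier}
An energy-preserving scheme that satisfies the equivalent conditions of Theorem~\ref{th:main} does not preserve steady states and has order at most two. Order two is attained with storage function $H$.
\end{theorem}
\begin{proof}
If $Ax+B\bar u=0$, then $x_+-x=(r(hA)-I-hA\phi(hA))x$. So a scheme preserves steady states if and only if
\begin{equation}\label{eq:steady}
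z\phi(z)=r(z)-1,
\end{equation}
that is, $z\sum_jb_j(z)=a(-z)-a(z)$. In this case, a common zero $z_0$ of the $b_j$ satisfies $a(z_0)=a(-z_0)$. It is imaginary by Lemma~\ref{le:normal}, and (i) fails.

We now show that order three implies \eqref{eq:steady}. Take
\[
Q=I,\qquad A=\begin{bmatrix}-1&1\\-1&0\end{bmatrix},\qquad R=e_1e_1^\top,\qquad B=e_1,\qquad x=e_2,\qquad\bar u=-1 .
\]
The exact state is constant and the exact supplied energy is zero. Order three gives $x_+=e_2+O(h^4)$ and $\ell=O(h^4)$, and hence $D=O(h^4)$. We use \eqref{eq:Dres} for the step size $h$ and keep only $z=\ii\omega$ with $1\le\omega\le2$. There, $(z-hA)^{-1}=z^{-1}+hz^{-2}A+O(h^2)$, so
\[
D\ge\frac h{2\pi}\int_1^2\big|e_1^\top(z-hA)^{-1}\big(x_+-r(z)e_2+h\phi(z)e_1\big)\big|^2\dd\omega
=\frac{h^3}{2\pi}\int_1^2\frac{|1-r(z)+z\phi(z)|^2}{\omega^4}\dd\omega+O(h^4).
\]
The last integral must vanish, and \eqref{eq:steady} follows from the identity theorem.

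Finally, let $\varrho(z)=\frac{1+z/4}{1-z/4}$ and consider the symmetric variant of the DDR,
\begin{equation}\label{eq:sym}
\tilde x=\varrho(hA)x,\qquad x_+=\varrho(hA)(\tilde x+hBu),\qquad y=B^\top Q\big(\tilde x+\tfrac h2Bu\big).
\end{equation}
It consists of two unforced midpoint steps and an input step with $H(\tilde x+hBu)-H(\tilde x)=hu^\top y$, so it is energy-preserving. It has order two, since $\varrho^2=e^z+O(z^3)$ and $\varrho=1+z/2+O(z^2)$. The polynomials $a=(1-z/4)^2$ and $b=1-z^2/16$ both vanish at $z_0=4$. So Proposition~\ref{pr:suff} applies with $S=H$ for every $h>0$.
\end{proof}

Runge--Kutta methods preserve steady states. Hence all energy-preserving ones fail as in Proposition~\ref{pr:nec}, whatever their number of stages and whether or not the control varies between the stages. The same holds for discrete gradient and Galerkin methods that reduce to them on linear systems.

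Exact sampling and exponential integrators are not rational. For them, the barrier persists if the constant is required to be independent of the system, as it is in \eqref{eq:suff}.

\begin{proposition}\label{pr:exact}
In Definition~\ref{de:scheme}, allow functions that are real on the real axis and are holomorphic and bounded on $\Re z\le0$. Let $f\ne0$ be another such function, and let $\U=\R^m$. Suppose that the scheme is energy-preserving and that there are $h,\kappa>0$ such that every system \eqref{eq:ph} admits $S\ge0$ with
\[
S(x_+)-S(x)\le\ell(x,u)-\kappa h|Cf(hA)x|^2\qquad\text{for all }x,u .
\]
Then the scheme does not preserve steady states and has order at most two.
\end{proposition}
\begin{proof}
The derivations of \eqref{eq:axis} and, for Hurwitz $A$, of \eqref{eq:Dres} remain valid with $P=0$. So order three again implies \eqref{eq:steady}, and it suffices to rule out \eqref{eq:steady}. Assume it holds, and let $h=1$.

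For $B=I$ and $\bar u=-Ax$, we have $x_+=x$, and \eqref{eq:Dres} gives $\kappa|Cf(A)x|^2\le D=\|\phi\|_2^2|Cx|^2$. Take $A=\operatorname{diag}(\lambda_1,\lambda_2)$ with distinct negative entries, $c=(1,1)^\top$ and $x=(1,-1)^\top$. This gives $f(\lambda_1)=f(\lambda_2)$. So $f$ is constant, say $f=1$.

Now take a single-input system with $A$ Hurwitz, $C^\top C=cc^\top$ and $G=c^\top(z-A)^{-1}B=O(|z|^{-2})$. Start at the origin, apply $\bar u=t$ in the first step and no input afterwards. By \eqref{eq:axis} and \eqref{eq:poisson}, the supplied energy is $t^2\|\phi G\|_2^2$. Summing the dissipation inequality and letting $t\to\infty$, we obtain for every $k\ge0$
\[
\kappa\Big|\frac1{2\pi}\int_\R(r^k\phi G)(\ii\omega)\dd\omega\Big|^2=\kappa|c^\top r(A)^k\phi(A)B|^2\le\|r^k\phi G\|_2^2 .
\]
This holds for all stable real rational $G=O(|z|^{-2})$, and thus for their complex linear combinations. By the Riesz theorem, there are $g_k\in L^2$ with $\|g_k\|_2\le\kappa^{-1/2}$ and $\int(1-g_k)r^k\phi G\dd\omega=0$ for all these $G$. The functions $(1+z)G$ are dense in the Hardy space $\mathcal H^2$ of the right half-plane, which is its own annihilator for this bilinear pairing. Hence $(1-g_k)\phi/(1+z)\in\Theta^k\mathcal H^2$, where $\Theta(z)=r(-z)$ is a nonconstant inner function. A weak accumulation point $g\in L^2$ of the $g_k$ satisfies $(1-g)\phi/(1+z)\in\bigcap_k\Theta^k\mathcal H^2=\{0\}$. So $g=1$ almost everywhere, a contradiction.
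\end{proof}

\section{Higher order via separate treatment of the dissipation}\label{se:high}
The schemes \eqref{eq:scheme} see $J$ and $R$ only through $J-R$. In this section, we show that the barrier disappears if $R$ may also enter on its own. We consider the nonlinear system
\begin{equation}\label{eq:nl}
\dot x=F(x,u):=(J(x)-R(x))\nabla H(x)+B(x)u,\qquad y=B(x)^\top\nabla H(x),
\end{equation}
with $C^\infty$ data $J=-J^\top$, $R=R^\top\ge0$, $H\geq0$ and $B$ on $\R^n$. Let $\rho(x)=|R(x)^{1/2}\nabla H(x)|$ and $\M=\{x\mid\rho(x)=0\}$.

We start from the projected gradient used in energy-preserving collocation and Petrov--Galerkin methods~\cite{Hairer10,GKT24}. To it we add a jump at the beginning of the step, driven by $R$ alone, and a source term that compensates the jump.

Fix $s\ge1$. Let $0=\tau_0<\dots<\tau_s=1$ and $\beta_i>0$ be the Lobatto nodes and weights. This rule is exact up to degree $2s-1$, and $\beta_0=1/(s^2+s)$. Let $\Pi$ be the $L^2(0,1)$ projection onto $\mathcal P_{s-1}$. For a state $x$ and a polynomial $X\in\mathcal P_s$, put
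\[
E=\Pi(\nabla H\circ X),\qquad\bar E=\int_0^1\nabla H\big(x+t(X(0)-x)\big)\dd t,\qquad g=R(X(0))\big(\bar E-E(0)\big).
\]
Write $E_i=E(\tau_i)$, and let $J_i,R_i,B_i$ be the values at $X(\tau_i)$. Given $x$ and $u=(u^0,\dots,u^s)$, we determine $X$ from
\begin{subequations}\label{eq:high}
\begin{align}
X(0)&=x-hg,\label{eq:jump}\\
\int_0^1v^\top X'\dd\tau&=h\sum\nolimits_i\beta_iv(\tau_i)^\top\big[(J_i-R_i)E_i+B_iu^i\big]+hv(0)^\top g\quad\text{for all }v\in\mathcal P_{s-1},\label{eq:gal}
\end{align}
\end{subequations}
and set $x_+=X(1)$, $y^i=\beta_iB_i^\top E_i$ and $\ell=h\sum_i(u^i)^\top y^i$.

\begin{theorem}\label{th:high}
For every compact set of pairs $(x,u)$ there is $h_0>0$ such that, for $0<h\le h_0$, \eqref{eq:high} has a unique solution near the constant polynomial $x$. It has the following properties.
\begin{enumerate}[(a)]
\item The dissipated energy $D=\ell-H(x_+)+H(x)$ is nonnegative, and it is zero if $R\equiv0$.
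\item With $\kappa_s=1/(2(s^2+s+1))$, we have $H(x_+)-H(x)\le\ell(x,u)-\kappa_sh\rho(x)^2$.
\item If $F(x,\bar u)=0$ and all $u^i=\bar u$, then $x_+=x$.
\item If $u^i=u(\tau_ih)$ for a smooth input $u(\cdot)$, then $x_+$ and $\ell$ agree with the exact state and the exact supplied energy up to $O(h^{2s+1})$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $h=0$, the equations read $X(0)=x$ and $X'=0$. The implicit function theorem gives existence and local uniqueness, uniformly on compact sets. In case (c), the constant $X=x$ is the solution.

(a) By \eqref{eq:jump}, $H(X(0))-H(x)=-h\bar E^\top g$. As $X'\in\mathcal P_{s-1}$, we have $H(x_+)-H(X(0))=\int_0^1E^\top X'\dd\tau$. Taking $v=E$ in \eqref{eq:gal} yields
\begin{equation}\label{eq:Dhigh}
D=h\sum\nolimits_i\beta_i|R_i^{1/2}E_i|^2+h|R_0^{1/2}(\bar E-E_0)|^2 .
\end{equation}

(b) By \eqref{eq:Dhigh} and the Cauchy--Schwarz inequality, $|R_0^{1/2}\bar E|^2\le(1+\beta_0^{-1})D/h$. Moreover, $|X(0)-x|=h|g|\le Kh\sqrt{D/h}$ and $|\bar E-\nabla H(X(0))|\le K|X(0)-x|$. The function $\rho$ is locally Lipschitz, being the square root of a nonnegative $C^2$ function. Hence
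\[
\rho(x)\le|R_0^{1/2}\bar E|+K|X(0)-x|\le\big(\sqrt{s^2+s+1}+Kh\big)\sqrt{D/h},
\]
which gives (b) for small $h$.

(d) For an $h$-dependent function $w$ on $[0,1]$, write $w\in\mathcal G_k$ if $w^{(j)}=O(h^{\min(j,k)})$ for all $j\ge0$. This class is closed under products and under composition with smooth maps. If $w\in\mathcal G_k$ with $k\le s$, Taylor's formula shows that any fixed bounded projection of $C([0,1];\R^n)$ onto $\mathcal P_{s-1}$ maps $w$ into $\mathcal G_k$ and changes it by $O(h^k)$.

Equation \eqref{eq:gal} reads
\[
X'=h\tilde\Pi\big[(J-R)(X)E+B(X)u(h\,\cdot)\big]+h\delta_0g,
\]
where $\tilde\Pi$ is such a projection and $\delta_0$ is a fixed scalar polynomial. Suppose that $X\in\mathcal G_k$ with $k\le s$, which is true for $k=0$. Then $E\in\mathcal G_k$ and $E-\nabla H(X)=O(h^k)$. Also $g=O(h^k)+O(h|g|)$, so $g=O(h^k)$. It follows that $X\in\mathcal G_{k+1}$. By induction, and because their degrees are at most $s$, the polynomials $X$ and $E$ lie in every $\mathcal G_k$. Moreover,
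\begin{equation}\label{eq:defect}
g=O(h^s),\qquad E-\nabla H(X)=O(h^s),\qquad\Delta:=X'-hF(X,u(h\,\cdot))=O(h^{s+1}).
\end{equation}
Since $E-\nabla H(X)$ is orthogonal to $\mathcal P_{s-1}$, every $w\in\mathcal G_s$ satisfies $\int_0^1w^\top(E-\nabla H(X))\dd\tau=O(h^{2s})$. The quadrature error on $\mathcal G_{2s}$ is also $O(h^{2s})$. These two facts give, for $v\in\mathcal P_{s-1}\cap\mathcal G_{2s}$,
\begin{equation}\label{eq:orth}
\int_0^1v^\top\Delta\dd\tau-hv(0)^\top g=O(h^{2s+1}),\qquad
\ell=h\int_0^1u(h\tau)^\top(B^\top\nabla H)(X)\dd\tau+O(h^{2s+1}).
\end{equation}

Consider the exact solution that passes through $\tilde x$ at time $t$. Let $\Psi(t,\tilde x)$ be either a component of its state at time $h$ or the energy supplied to it on $[t,h]$. Then $p(\tau)=\nabla_{\tilde x}\Psi(h\tau,X(\tau))$ lies in every $\mathcal G_k$. We differentiate $\Psi(h\tau,X(\tau))$, integrate over $[0,1]$ and expand $\Psi(0,x-hg)$. This shows that the error in the corresponding component of $x_+$, or in $\ell$, equals
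\[
\int_0^1p^\top\Delta\dd\tau-hp(0)^\top g+O(h^{2s+1}).
\]
By \eqref{eq:defect}, replacing $p$ by its Taylor polynomial of degree $s-1$ at zero changes this by $O(h^{2s+1})$. Now \eqref{eq:orth} proves (d).
\end{proof}

Suppose that the states and controls in \eqref{eq:ocp} are constrained to compact sets and that $h\le h_0$. By (b), every bound $\rho^2\ge\alpha(\dist(\cdot,\M))$ on the state constraint set gives a discrete dissipation inequality with storage function $H$ and rate $\kappa_sh\alpha$. Optimal trajectories satisfy
\[
\kappa_s\sum\nolimits_{k=0}^{N-1}h\,\alpha(\dist(x_k,\M))\le V_N+H(x_0)-H(x_{\mathrm f}).
\]
If $\alpha$ is quadratic, as in the setting of~\cite{Karsai24}, and $V_N$ is bounded in $N$, this is a sum turnpike estimate w.r.t.\ the original manifold.

\section{Examples}\label{se:examples}
Table~\ref{ta:schemes} applies Theorem~\ref{th:main} to schemes with one control value per step. The two examples below show two different ways in which a scheme can fail.

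\begin{table}[htb]
\centering
\begin{tabular}{lllcc}
\hline
Scheme & $a(z)$ & $b(z)$ & Order & Condition (i)\\
\hline
Midpoint rule & $1-z/2$ & $1$ & 2 & no\\
Gauss, two stages & $1-z/2+z^2/12$ & $1$ & 4 & no\\
Gauss, three stages & $1-z/2+z^2/10-z^3/120$ & $1+z^2/60$ & 6 & no\\
DDR & $1-z/2$ & $1-z/2$ & 1 & yes\\
Symmetric DDR \eqref{eq:sym} & $(1-z/4)^2$ & $1-z^2/16$ & 2 & yes\\
\hline
\end{tabular}\medskip
\caption{Input polynomials. For the DDR, Proposition~\ref{pr:suff} gives the subspace $(I-\frac h2A)\M$ found in~\cite{Sarkar25}.}
\label{ta:schemes}
\end{table}

{\it Example 1:} Apply the midpoint rule to $\dot x=-x+u$ with $x_{\mathrm f}=0$. Then $\M=\{0\}$ and $D=hm_k^2$, where $m_k=(x_k+x_{k+1})/2$. The terminal condition reads $\sum_k(-1)^km_k=x_0/2$, so the unconstrained optimal trajectory is
\[
x_k=(-1)^k(1-k/N)\,x_0 .
\]
Its controls are bounded by $(1+2/h)|x_0|$. For small $x_0$, it is therefore optimal for a given $\U$ and all $N$. As $\sum_kx_k^2\ge Nx_0^2/3$, there is no turnpike w.r.t.\ $\M$ for any $h$. In particular, small steps do not restore strict dissipativity for the midpoint rule, contrary to what is suggested in~\cite[Remark 10]{Sarkar25}.

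{\it Example 2:} Apply the two-stage Gauss method with constant input to the matrix $A$ from the proof of Theorem~\ref{th:barrier}, now with $B=I$. The coordinates $p_k=e_1^\top x_k$ and $v_k=he_1^\top Ax_k$ can be assigned freely, and \eqref{eq:D} becomes
\[
D=h\Big(\frac{p_k+p_{k+1}}2-\frac{v_{k+1}-v_k}{12}\Big)^2+\frac h{12}(p_{k+1}-p_k)^2 .
\]
For $N\ge3$, let $p_k=\sin(2\pi k/N)$, $v_0=0$ and $v_{k+1}=v_k+6(p_k+p_{k+1})$. This is a loop from the origin with $\sum_kD=O(h/N)$ and $\sum_k\dist^2(x_k,\M)=N/2$. Here strict dissipativity w.r.t.\ $\M$ fails through a slow drift, without any oscillation from step to step.

\section{Conclusion}\label{se:conclusion}
We characterized the energy-preserving rational one-step schemes that keep energy-optimal control of linear pH systems strictly dissipative with a quadratic rate. Such schemes must displace the steady states and, for some systems, the turnpike subspace, and their order in the state and the supplied energy is at most two. Letting the dissipation matrix enter separately removes all three restrictions, also for smooth nonlinear systems on compact sets and for small steps. The classification does not cover multistep methods or schemes with numerical dissipation. For compact control sets, it also leaves open which schemes satisfy a dissipation inequality with a rate weaker than quadratic.

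\end{document}
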